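\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\grad}{\mathrm{D}_x}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{A short proof of the convergence of fictitious play\\
for fully coupled FBSDEs with compact action sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Andersson, Andersson and Ljung proved that fictitious play converges
geometrically for the coupled FBSDE system of a finite-player stochastic
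differential game, under a uniform gradient bound or a smallness condition. We
give a short proof that needs neither condition. We keep their basic setting:
compact action sets, Lipschitz data, uncontrolled nondegenerate noise,
Hamiltonian minimizers that contract in the actions, and a domain that is $\R^n$
or bounded and $C^2$. The equilibrium and the iterates are still assumed to exist
with Lipschitz Markov maps, but the Lipschitz constants need not be uniform over
the iterations. The proof rests on one scalar contraction, which holds along every
controlled trajectory with the same constant.
\end{abstract}

\section{Introduction}

In a stochastic differential game (SDG), several players steer a common diffusion,
and each of them minimizes a cost of their own. Dynamic programming describes
Markovian Nash equilibria by a system of Hamilton--Jacobi--Bellman equations, or by
a system of forward-backward stochastic differential equations (FBSDEs);
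see~\cite[Chapter~2]{CD}. The latter is fully coupled, since the drift of the state
depends on the solution of the backward equation.

Fictitious play, which takes its name from~\cite{Brown}, replaces this system by a
sequence of control problems. In the version considered here, each player responds
optimally to the policies of the previous round. It is the basis of the deep
learning methods of Hu~\cite{Hu} and Han and Hu~\cite{HH}. Han, Hu and
Long~\cite{HHL} obtained a geometric rate for the formulation in which all players
and all rounds share one driftless forward process. For symmetric games on a finite
state space, best-response iteration is analyzed in~\cite{HLSY}.

The fully coupled case was treated by Andersson, Andersson and
Ljung~\cite[Theorem~3.1]{AAL}, whose proof is the only one known to us. Here each
player has a new state process in each round. The authors estimate the error along
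the equilibrium state and carry it over to these processes by a Lipschitz bound on
the iterates, which they assume to be uniform over the rounds. They derive a
recursion for a Markov-map error twice, once under a uniform gradient bound and
once under a smallness condition. They then couple it to a recursion for a policy
mismatch and bound the spectral radius of the resulting matrix. The argument takes
eight lemmas, three propositions, an appendix of Lipschitz estimates and an
exit-time theorem from~\cite{Dok}.

In this note we prove that theorem by a shorter route. Let $\alpha^k$ be the joint
policy after round $k$, let $\alpha^*$ be the equilibrium policy, and let $\theta<1$
be the squared contraction constant of the Hamiltonian minimizers in the actions.
We show that, for large $\beta$,
\begin{equation}\label{eq:intro}
 \|\alpha^k-\alpha^*\|_{\beta,\xi}^2
 \le\Big(\theta+\frac{C}{\beta}\Big)\|\alpha^{k-1}-\alpha^*\|_{\beta,\xi}^2 .
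\end{equation}
The norm is the $L^2$-norm with weight $e^{\beta t}$ along an \emph{arbitrary}
controlled state $\xi$, and $C$ does not depend on $\xi$. To estimate round $m$, we
take for $\xi$ the state of that round and run~\eqref{eq:intro} along it for
$k=1,\dots,m$. This state is then a small perturbation of the equilibrium dynamics,
so only the regularity constants of the equilibrium enter the estimates.

As a result there is one recursion and no distinction between the two hypotheses
of~\cite{AAL}. In fact, the gradient bound, the smallness condition and the uniform
Lipschitz bound can all be dropped. We retain the setting of
Section~\ref{sec:setting}, including compact action sets, nondegenerate noise and
$\theta<1$. We also retain the $C^2$ boundary in the bounded case, and the existence
of the equilibrium and of the iterates with Lipschitz Markov maps. The proof uses
only textbook stochastic calculus.

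The individual tools are known. The weighted energy estimate is the usual one for
BSDEs~\cite{EPQ}, and appears in~\cite[Lemma~3.5]{AAL} along the equilibrium state.
Girsanov's theorem is the classical way to compare controls in a game~\cite{HLP}.
Our contraction step is closest to~\cite{HHL} and to the analysis of policy
iteration by Kerimkulov, \v{S}i\v{s}ka and Szpruch~\cite{KSS}. Both follow all
iterates along one fixed process, and the latter splits the Hamiltonian, as we do,
so that only the limiting gradient has to be bounded. The exit-time inequality is
of a known type~\cite{Dok,BGG}, and we prove it with Hopf's barrier
\cite[Lemma~3.4]{GT}. The simplification comes from choosing the reference process
after the round has been fixed, and from noticing that the equilibrium gradient is
automatically bounded.

Section~\ref{sec:setting} describes the game. Section~\ref{sec:FP} contains the
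scheme, the assumptions and the proof, and ends with the main theorem.
Section~\ref{sec:example} shows by an example that the rate obtained on $\R^n$
cannot be lowered below $\theta$.

\section{General setting and preliminaries on SDG}\label{sec:setting}

We recall the part of the setting of~\cite[Section~2]{AAL} that the proof needs.

\subsection{Spaces of stochastic processes and preliminaries}

Fix $T>0$ and an $n$-dimensional Brownian motion $W$ on
$(\Omega,\F,(\F_t)_{t\in[0,T]},\PP)$. Euclidean and Frobenius norms are written
$|\cdot|$. The spaces $\mathbb S^2$ and $\mathbb H^2$ consist of the predictable
processes for which, respectively,
\[
 \|Y\|_{\mathbb S^2}^2:=\E\sup_{t\le T}|Y_t|^2<\infty,
 \qquad
 \|Z\|_{\mathbb H^2}^2:=\E\int_0^T|Z_t|^2\dd t<\infty .
\]
A function of time and other variables is called \emph{Lipschitz} if it is
Lipschitz continuous when time carries the distance $|t-t'|^{1/2}$.

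We use It\^o's formula, Doob's $L^2$-inequality, Gronwall's lemma and Girsanov's
theorem for bounded drifts, together with two further standard facts; see~\cite{RY}.
First, an SDE whose coefficients are locally Lipschitz and of linear growth in
space, uniformly in time, has a strong solution that is unique pathwise and in law.
Second, the integral of a continuous adapted process against a continuous
semimartingale is the limit in probability of its left-point Riemann sums.

\subsection{The stochastic differential game}

Let $\D$ be $\R^n$ or a bounded open domain in $\R^n$. Put
$Q_T=[0,T]\times\overline\D$ and
$\partial Q_T=([0,T)\times\partial\D)\cup(\{T\}\times\overline\D)$. Player
$i\in\I=\{1,\dots,N\}$ has a compact action set $A^i\subset\R^d$ containing $0$, and
$A=A^1\times\dots\times A^N$. We write $a=[a^i,a^{-i}]_i$ to separate the action of
player $i$ from those of the others. The coefficients and costs
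\[
 \bar b\colon Q_T\times A\to\R^n,\quad
 \Sigma\colon Q_T\to\R^{n\times n},\quad
 \bar f^i\colon Q_T\times A\to\R,\quad
 g^i\colon\partial Q_T\to\R
\]
are Lipschitz, and for some $\lambda>0$,
\begin{equation}\label{eq:parabolic}
 \lambda|v|^2\le|\Sigma^\top(t,x)v|^2\le\lambda^{-1}|v|^2,
 \qquad (t,x)\in Q_T,\ v\in\R^n .
\end{equation}
Hence $\Phi:=(\Sigma^\top)^{-1}$ is bounded and Lipschitz. Since $A$ is compact,
\begin{equation}\label{eq:osc}
 |\bar b(t,x,a)-\bar b(t,x,a')|\le C,\qquad (t,x)\in Q_T,\ a,a'\in A .
\end{equation}

A \emph{controlled state} from $(t,x)$ is a continuous adapted process $\xi$ with
\begin{equation}\label{eq:state}
 \xi_s=x+\int_t^{s\wedge\tau_\xi}\bar b(r,\xi_r,u_r)\dd r
 +\int_t^{s\wedge\tau_\xi}\Sigma(r,\xi_r)\dd W_r,\qquad s\in[t,T].
\end{equation}
Here the control $u$ is progressively measurable with values in $A$, and
$\tau_\xi:=T\wedge\inf\{s\ge t:\xi_s\notin\D\}$. All moments of $\sup_s|\xi_s|$ are
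finite.

We need the usual stability estimate. Let $\xi,\xi'$ be controlled states from
$(t,x)$ and $(t,x')$, and put $\sigma=\tau_\xi\wedge\tau_{\xi'}$. If their controls
satisfy $|u_s-u'_s|\le L|\xi_s-\xi'_s|+\rho_s$ on $[t,\sigma]$, for a constant $L$
and a process $\rho\ge0$, then
\begin{equation}\label{eq:stability}
 \E\sup_{t\le s\le\sigma}|\xi_s-\xi'_s|^2
 \le C_L\Big(|x-x'|^2+\E\int_t^\sigma\rho_s^2\dd s\Big).
\end{equation}
Indeed, by the Cauchy--Schwarz and Doob inequalities,
$\varphi(s)=\E\sup_{t\le r\le s\wedge\sigma}|\xi_r-\xi'_r|^2$ is bounded by a term of
this form plus $C_L\int_t^s\varphi(r)\dd r$, and Gronwall's lemma applies.

\subsection{FBSDE formulation of the Nash system}\label{sec:nash}

The Hamiltonian of player $i$ is
\[
 H^i(t,x,p,a^{-i}):=\min_{a^i\in A^i}
 \Big(\big\langle\bar b(t,x,[a^i,a^{-i}]_i),p\big\rangle
 +\bar f^i(t,x,[a^i,a^{-i}]_i)\Big).
\]
The minimizer is assumed unique and is denoted by $\kappa^i(t,x,p,a^{-i})$. For
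$p=(p^1,\dots,p^N)\in\R^{n\times N}$, let
$\kappa(t,x,p,a)=(\kappa^i(t,x,p^i,a^{-i}))_{i\in\I}$. We assume that, for some
$L_\kappa\ge0$ and $\theta\in[0,1)$,
\begin{equation}\label{eq:kappa}
 |\kappa(t,x,p,a)-\kappa(t',x',p',a')|^2
 \le L_\kappa\big(|t-t'|+|x-x'|^2+|p-p'|^2\big)+\theta|a-a'|^2 .
\end{equation}
The constant $\theta$ is called $L_\kappa^a$ in~\cite{AAL}.

To a player $i$, a joint Markov policy $\gamma\colon Q_T\to A$ and a starting point
$(t,x)$ we associate the system
\begin{equation}\label{eq:FBSDE}
\begin{aligned}
 X_s&=x+\int_t^{s\wedge\tau}\bar b\big(r,X_r,\gamma(r,X_r)\big)\dd r
       +\int_t^{s\wedge\tau}\Sigma(r,X_r)\dd W_r,\\
 Y_s&=g^i(\tau,X_\tau)
       +\int_{s\wedge\tau}^\tau\bar f^i\big(r,X_r,\gamma(r,X_r)\big)\dd r
       -\int_{s\wedge\tau}^\tau Z_r^\top\dd W_r,
\end{aligned}
\end{equation}
where $\tau=\tau_X$. Solutions are taken in
$\mathbb S^2\times\mathbb S^2\times\mathbb H^2$ on $[t,T]$. A solution has
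\emph{Markov map} $\zeta$ if $Z_s=\zeta(s,X_s)\one_{\{s\le\tau\}}$.

The equilibrium is described by value functions $V^i\colon Q_T\to\R$, continuously
differentiable in $x$. Put $p^{i,*}=\grad V^i$, $p^*=(p^{i,*})_{i\in\I}$ and
$\zeta^i=\Sigma^\top p^{i,*}$. The equilibrium policy is the fixed point
\begin{equation}\label{eq:fixed}
 \alpha^*(t,x)=\kappa\big(t,x,p^*(t,x),\alpha^*(t,x)\big).
\end{equation}
We say that $V$ \emph{solves the Nash FBSDE system} if, for every $i$ and $(t,x)$,
the system~\eqref{eq:FBSDE} with $\gamma=\alpha^*$ has a solution with Markov map
$\zeta^i$ and $Y_t=V^i(t,x)$. This is contained in~\cite[(24)--(26)]{AAL}.

\section{Fictitious play and its convergence}\label{sec:FP}

Fix $x_0\in\D$. Let $(X,Y^i,Z^i)$, $i\in\I$, be the equilibrium solution from
$(0,x_0)$, with exit time $\tau$. The scheme starts from $\alpha^0=0$. In round
$m\ge1$, player $i$ finds a map $\zeta^{i,m}\colon Q_T\to\R^n$ and sets
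\begin{equation}\label{eq:scheme}
 p^{i,m}=\Phi\zeta^{i,m},\qquad
 \alpha^{i,m}=\kappa^i\big(\cdot,\cdot,p^{i,m},\alpha^{-i,m-1}\big),\qquad
 \gamma^{i,m}=\big[\alpha^{i,m},\alpha^{-i,m-1}\big]_i .
\end{equation}
The defining requirement is that~\eqref{eq:FBSDE}, with $\gamma=\gamma^{i,m}$ and
starting point $(0,x_0)$, has a solution $(X^{i,m},Y^{i,m},Z^{i,m})$ with Markov map
$\zeta^{i,m}$. Its exit time is $\tau^{i,m}$. The drift depends on $Z^{i,m}$ through
$\kappa^i$, and this is the coupled fictitious-play FBSDE
of~\cite[Section~3.1]{AAL}. The error estimated in~\cite[Theorem~3.1]{AAL} is
\[
 \Psi^m:=\max_{i\in\I}\|X-X^{i,m}\|_{\mathbb S^2}^2
 +\sum_{i\in\I}\|Y^i-Y^{i,m}\|_{\mathbb S^2}^2
 +\sum_{i\in\I}\|Z^i-Z^{i,m}\|_{\mathbb H^2}^2 .
\]

\subsection{A reformulation of the backward equations}

Define functions on $Q_T$ by
\[
 h^{i,m}:=H^i\big(\cdot,\cdot,p^{i,m},\alpha^{-i,m-1}\big),\qquad
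 h^{i,*}:=H^i\big(\cdot,\cdot,p^{i,*},\alpha^{-i,*}\big).
\]
In the backward equation at time zero, substitute
$Z^\top\mathrm dW=\langle p,\mathrm dX\rangle-\langle p,\bar b\rangle\dd t$. Since
$\kappa^i$ attains the minimum in $H^i$, we obtain
\begin{align}
 g^i(\tau_\xi,\xi_{\tau_\xi})
 &=Y_0^{i,m}+\int_0^{\tau_\xi}\big\langle p^{i,m}(t,\xi_t),\mathrm d\xi_t\big\rangle
   -\int_0^{\tau_\xi}h^{i,m}(t,\xi_t)\dd t,\label{eq:pathm}\\
 g^i(\tau_\xi,\xi_{\tau_\xi})
 &=Y_0^{i}+\int_0^{\tau_\xi}\big\langle p^{i,*}(t,\xi_t),\mathrm d\xi_t\big\rangle
   -\int_0^{\tau_\xi}h^{i,*}(t,\xi_t)\dd t,\label{eq:pathstar}
\end{align}
for $\xi=X^{i,m}$ and $\xi=X$, respectively. Neither $W$ nor the drift of $\xi$
appears in these identities. Lemma~\ref{lem:transfer} uses this to extend them to
all controlled states.

\subsection{Assumptions}

In addition to the setting of Section~\ref{sec:setting}, we assume the following
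throughout Section~\ref{sec:analysis}.
\begin{enumerate}[label=(H\arabic*)]
\item\label{H1} Either $\D=\R^n$, or $\D$ is bounded with $C^2$ boundary.
\item\label{H2} $V$ solves the Nash FBSDE system, and each $\zeta^i$ is Lipschitz.
\item\label{H3} The iterates exist, and each $\zeta^{i,m}$ is Lipschitz, with a
constant that may depend on $m$ in any way.
\end{enumerate}

\begin{remark}\label{rem:compare}
Conditions~\ref{H2} and~\ref{H3} are among the standing assumptions
of~\cite[Section~3.2]{AAL}. Condition~\ref{H1} follows from either of the
alternatives (A) and (B) stated there. We make no other use of (A) or (B). We also
do not use the condition (L) of that paper, or its bound
$L_\zeta^{\mathrm{FP}}<\infty$ on the Lipschitz constants in~\ref{H3}.
\end{remark}

\subsection{Convergence analysis}\label{sec:analysis}

There are three steps. Proposition~\ref{prop:state} bounds $\Psi^m$ by a policy
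error and a stopping-time error. Proposition~\ref{prop:exit} reduces the second to
the first. Proposition~\ref{prop:policy} is the contraction for the policy error.

\subsubsection{Notation}

For a controlled state $\xi$ from $(0,x_0)$, a function $\phi$ on $Q_T$ and
$\beta\ge0$, set
\[
 \|\phi\|_{\beta,\xi}^2:=\E\int_0^{\tau_\xi}e^{\beta t}|\phi(t,\xi_t)|^2\dd t,
 \qquad
 \varepsilon^{i,m}:=\|\gamma^{i,m}-\alpha^*\|_{0,X^{i,m}}^2 .
\]
Constants $C$ may change from line to line and depend only on the game and its
equilibrium. In particular, they do not depend on $m$, $\beta$, $\xi$ or the
Lipschitz constants in~\ref{H3}.

\subsubsection{State error decomposition}

We first bound the equilibrium gradient. The argument is Landau's interpolation
between the oscillation of a function and the Lipschitz constant of its derivative.

\begin{lemma}\label{lem:regular}
The function $p^*$ is bounded, and $\alpha^*$ is Lipschitz.
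\end{lemma}

\begin{proof}
It suffices to show that each $\zeta^i$ is bounded. Then $p^{i,*}=\Phi\zeta^i$ is
bounded and Lipschitz. Inserting~\eqref{eq:fixed} into~\eqref{eq:kappa} and
absorbing the term with $\theta$ shows that $\alpha^*$ is Lipschitz.

For bounded $\D$, continuity of $\zeta^i$ is enough, so let $\D=\R^n$.
Apply~\eqref{eq:stability}, with $L=0$ and $\rho=\diam A$, to the equilibrium states
from $(t,x)$ and $(t,x')$. By~\eqref{eq:FBSDE}, $V^i(t,x)$ and $V^i(t,x')$ are the
expected costs along these states. As $\bar f^i$ and $g^i$ are Lipschitz and $A$ is
compact, we get
\[
 |V^i(t,x)-V^i(t,x')|\le C(1+|x-x'|).
\]
Given a unit vector $v$, solve $\dot y_s=\Sigma(t,y_s)v$ with $y_0=x$. Then
$|y_s-x|\le\lambda^{-1/2}$ for $s\in[0,1]$. Since $\zeta^i=\Sigma^\top\grad V^i$ is
Lipschitz,
\[
 \langle\zeta^i(t,x),v\rangle
 \le C+\int_0^1\langle\zeta^i(t,y_s),v\rangle\dd s
 =C+V^i(t,y_1)-V^i(t,x).
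\]
The right-hand side is bounded uniformly in $t$, $x$ and $v$.
\end{proof}

\begin{proposition}\label{prop:state}
For all $i\in\I$ and $m\ge1$,
\[
 \E\sup_{t\le\tau\wedge\tau^{i,m}}|X_t-X_t^{i,m}|^2\le C\varepsilon^{i,m},
 \qquad
 \Psi^m\le C\sum_{j\in\I}\big(\varepsilon^{j,m}+\E|\tau-\tau^{j,m}|\big).
\]
\end{proposition}

\begin{proof}
Write $X'=X^{i,m}$, $\tau'=\tau^{i,m}$ and $\sigma=\tau\wedge\tau'$. Let $u,u'$ be the
controls of $X,X'$, and let $\delta X=X-X'$, $\delta Y=Y^i-Y^{i,m}$ and
$\delta Z=Z^i-Z^{i,m}$. By Lemma~\ref{lem:regular},
\[
 |u_t-u'_t|\le C|\delta X_t|+\rho_t,\qquad
 \rho_t:=|\gamma^{i,m}(t,X'_t)-\alpha^*(t,X'_t)| ,
\]
so the first claim is~\eqref{eq:stability}.

Put $\eta=\varepsilon^{i,m}+\E|\tau-\tau'|$. If $\D=\R^n$, then $\sigma=\tau=\tau'=T$.
Otherwise $\bar b$, $\Sigma$ and $\bar f^i$ are bounded. In both cases Doob's
inequality gives
$\E\sup_t|\delta X_t-\delta X_{t\wedge\sigma}|^2\le C\,\E|\tau-\tau'|$, and hence
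$\|\delta X\|_{\mathbb S^2}^2\le C\eta$. Likewise, the cost differences
\[
 \delta g:=g^i(\tau,X_T)-g^i(\tau',X'_T),\qquad
 \delta f_t:=\bar f^i(t,X_t,u_t)\one_{\{t\le\tau\}}
            -\bar f^i(t,X'_t,u'_t)\one_{\{t\le\tau'\}}
\]
satisfy
\[
 |\delta g|^2+\int_0^T|\delta f_t|^2\dd t
 \le C\Big(\sup_t|\delta X_t|^2+\int_0^\sigma\rho_t^2\dd t+|\tau-\tau'|\Big).
\]
Thus $\Gamma:=|\delta g|+\int_0^T|\delta f_t|\dd t$ has $\E\Gamma^2\le C\eta$. Now
\[
 \delta Y_t+\int_t^T\delta Z_s^\top\dd W_s=\delta g+\int_t^T\delta f_s\dd s .
\]
Conditioning gives $|\delta Y_t|\le\E[\Gamma\mid\F_t]$, so
$\|\delta Y\|_{\mathbb S^2}^2\le4\,\E\Gamma^2$ by Doob's inequality. At $t=0$ the two
terms on the left are orthogonal in $L^2$, so
$\|\delta Z\|_{\mathbb H^2}^2\le\E\Gamma^2$. Summing over $i$ proves the second claim.
\end{proof}

\subsubsection{Stopping-time error}

On $\R^n$ all exit times equal $T$. On a bounded domain, a barrier compares them.

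\begin{proposition}\label{prop:exit}
Let $\D$ be bounded. If $\xi,\xi'$ are controlled states from $(0,x_0)$ and
$\sigma=\tau_\xi\wedge\tau_{\xi'}$, then
$\E|\tau_\xi-\tau_{\xi'}|\le C\,\E|\xi_\sigma-\xi'_\sigma|$. In particular,
\[
 \E|\tau-\tau^{i,m}|\le C(\varepsilon^{i,m})^{1/2}.
\]
\end{proposition}

\begin{proof}
Let $\mathbf n$ be the outer unit normal. Since $\partial\D$ is compact and $C^2$,
there is $r>0$ such that, for every $y\in\partial\D$, the point $o_y=y+r\mathbf n(y)$
has distance $r$ from $\overline\D$. The function $\psi_y(x)=\exp(-k|x-o_y|^2)$,
$k>0$, therefore attains its maximum over $\overline\D$ at $y$. On $Q_T\times A$ we
have
\[
 \langle\bar b,\grad\psi_y\rangle
 +\tfrac12\operatorname{Tr}\big(\Sigma\Sigma^\top\grad^2\psi_y\big)
 =\psi_y\Big(2k^2|\Sigma^\top(x-o_y)|^2-k|\Sigma|^2
   -2k\langle\bar b,x-o_y\rangle\Big).
\]
The bracket is at least $2\lambda r^2k^2-Ck$. Fix $k$ so that this is positive.
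Then the whole expression is at least some $c>0$, uniformly in $y$.

On the event $G=\{\tau_\xi<\tau_{\xi'}\}\in\F_\sigma$, the $\F_\sigma$-measurable
point $y=\xi_\sigma$ lies on $\partial\D$. It\^o's formula for $\psi_y(\xi')$ on
$[\sigma,\tau_{\xi'}]$ yields
\begin{align*}
 c\,\E\big[\one_G(\tau_{\xi'}-\tau_\xi)\big]
 &\le\E\big[\one_G\big(\psi_y(\xi'_{\tau_{\xi'}})-\psi_y(\xi'_\sigma)\big)\big]\\
 &\le\E\big[\one_G\big(\psi_y(\xi_\sigma)-\psi_y(\xi'_\sigma)\big)\big]
 \le C\,\E|\xi_\sigma-\xi'_\sigma| .
\end{align*}
Exchange $\xi$ and $\xi'$ and add the two bounds. The last claim follows from
Proposition~\ref{prop:state} and the Cauchy--Schwarz inequality.
\end{proof}

\subsubsection{Policy error}

We first put the backward equations of all rounds on a common path.

\begin{lemma}\label{lem:transfer}
For all $i\in\I$ and $m\ge1$, the identities~\eqref{eq:pathm}
and~\eqref{eq:pathstar} hold almost surely for every controlled state $\xi$ from
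$(0,x_0)$.
\end{lemma}

\begin{proof}
The value $Y_0^i=V^i(0,x_0)$ is deterministic, and so is $Y_0^{i,m}$. Indeed,
$\gamma^{i,m}$ is locally Lipschitz by~\ref{H3}, \eqref{eq:kappa} and induction on
$m$. Hence $X^{i,m}$ is a strong solution and is independent of $\F_0$, while
$Y_0^{i,m}$ is the conditional expectation given $\F_0$ of a functional of $X^{i,m}$.

Let $u$ be the control of $\xi$. By~\eqref{eq:parabolic} and~\eqref{eq:osc}, the
process $\Sigma^{-1}(t,\xi_t)\big(\bar b(t,\xi_t,u_t)-\bar b(t,\xi_t,0)\big)$ is
bounded. Girsanov's theorem gives an equivalent measure, and a Brownian motion
under it, for which $\xi$ solves~\eqref{eq:state} with control $0$. That equation has
Lipschitz coefficients, so its solution is unique in law. Consequently all
controlled states from $(0,x_0)$ have equivalent laws on $C([0,T];\overline\D)$.

Each of~\eqref{eq:pathm} and~\eqref{eq:pathstar} says that a fixed sequence of path
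functionals, namely the Riemann sums of the stochastic integral, converges in
probability to another fixed path functional. This property is preserved when the
law of the path is replaced by an equivalent one.
\end{proof}

\begin{proposition}\label{prop:policy}
There are constants $\beta_0>0$ and $C_0\ge0$ such that, for every controlled state
$\xi$ from $(0,x_0)$, every $\beta\ge\beta_0$ and every $m\ge1$,
\[
 \|\alpha^m-\alpha^*\|_{\beta,\xi}^2
 \le\Big(\theta+\frac{C_0}{\beta}\Big)\|\alpha^{m-1}-\alpha^*\|_{\beta,\xi}^2 .
\]
\end{proposition}

\begin{proof}
Fix $i$, let $u$ be the control of $\xi$, and put $q=p^{i,m}-p^{i,*}$. All functions
are evaluated along $(t,\xi_t)$. For $t\le\tau_\xi$, define
\[
 U_t:=Y_0^{i,m}-Y_0^i+\int_0^t\langle q,\mathrm d\xi_s\rangle
      -\int_0^t(h^{i,m}-h^{i,*})\dd s .
\]
By Lemma~\ref{lem:transfer}, $U_{\tau_\xi}=0$. Moreover,
$\mathrm dU=-R\dd t+q^\top\Sigma\dd W$, where
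\[
 R=\min_{a^i\in A^i}\Big(\langle\bar b(a),p^{i,*}\rangle+\bar f^i(a)
   +\langle\bar b(a)-\bar b(u_t),q\rangle\Big)-H^i(p^{i,*},\alpha^{-i,*})
\]
and $a=[a^i,\alpha^{-i,m-1}]_i$. Deleting the term with $q$ changes the minimum by at
most $C|q|$, by~\eqref{eq:osc}. Replacing $\alpha^{-i,m-1}$ by $\alpha^{-i,*}$ then
changes it by at most $C|\alpha^{m-1}-\alpha^*|$, because $p^{i,*}$ is bounded. After
both changes the minimum equals $H^i(p^{i,*},\alpha^{-i,*})$. Hence, for a constant
$C_1>0$,
\begin{equation}\label{eq:R}
 R^2\le C_1\big(|q|^2+|\alpha^{m-1}-\alpha^*|^2\big).
\end{equation}

Apply It\^o's formula to $e^{\beta t}U_t^2$. Since $q$ has linear growth, the suprema
of $|q|$ and $|U|$ along the path have all moments, so the stochastic integral has
mean zero. We obtain
\[
 0=U_0^2+\E\int_0^{\tau_\xi}e^{\beta t}
   \big(\beta U^2-2UR+|\Sigma^\top q|^2\big)\dd t
 \ge\E\int_0^{\tau_\xi}e^{\beta t}\Big(\lambda|q|^2-\frac{R^2}{\beta}\Big)\dd t .
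\]
For $\beta\ge\beta_0:=2C_1/\lambda$, this and~\eqref{eq:R} give
\[
 \|p^{i,m}-p^{i,*}\|_{\beta,\xi}^2
 \le\frac{\beta_0}{\beta}\|\alpha^{m-1}-\alpha^*\|_{\beta,\xi}^2 .
\]
Finally, \eqref{eq:kappa}, \eqref{eq:fixed} and~\eqref{eq:scheme} give the pointwise
bound
\[
 |\alpha^m-\alpha^*|^2
 \le L_\kappa\sum_{i\in\I}|p^{i,m}-p^{i,*}|^2+\theta|\alpha^{m-1}-\alpha^*|^2 .
\]
The claim follows with $C_0=NL_\kappa\beta_0$.
\end{proof}

\subsubsection{Main theorem}

It remains to choose the path in Proposition~\ref{prop:policy}.

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:setting}, assume~\ref{H1}--\ref{H3}. Let $\nu=1$
if $\D=\R^n$, and $\nu=\frac12$ if $\D$ is bounded. For every $K\in(\theta^\nu,1)$
there is $C_K<\infty$ such that
\[
 \Psi^m\le C_KK^m,\qquad m\ge1 .
\]
If no $\kappa^i$ depends on $a^{-i}$, then $\Psi^m\le(C/m)^{\nu m}$ for all $m\ge1$.
\end{theorem}

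\begin{proof}
Since $\varepsilon^{i,m}\le T(\diam A)^2$, Propositions~\ref{prop:state}
and~\ref{prop:exit} give $\Psi^m\le C\sum_i(\varepsilon^{i,m})^\nu$.

Fix $i$ and $m$, and take $\xi=X^{i,m}$. By~\eqref{eq:scheme},
\[
 \varepsilon^{i,m}\le\|\alpha^m-\alpha^*\|_{\beta,\xi}^2
                    +\|\alpha^{m-1}-\alpha^*\|_{\beta,\xi}^2 .
\]
Apply Proposition~\ref{prop:policy} to the rounds $1,\dots,m$, always with this
$\xi$, and use $\|\alpha^0-\alpha^*\|_{\beta,\xi}^2\le Te^{\beta T}(\diam A)^2$. This
yields
\[
 \Psi^m\le C\bigg(e^{\beta T}\Big(\theta+\frac{C_0}{\beta}\Big)^{m-1}\bigg)^{\nu},
 \qquad\beta\ge\beta_0 .
\]
For the first claim, choose $\beta$ with $(\theta+C_0/\beta)^\nu\le K$. In the second
case~\eqref{eq:kappa} holds with $\theta=0$. We then choose $\beta=m\beta_0$ and use
$m\le2^m$.
\end{proof}

\begin{remark}
By Remark~\ref{rem:compare}, Theorem~\ref{thm:main}
contains~\cite[Theorem~3.1]{AAL} under both (A) and (B). The idea of taking $\beta$
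proportional to $m$ is from~\cite[Remark~3.2]{AAL}, where the super-exponential rate
is derived under (A).
\end{remark}

\section{Example}\label{sec:example}

We close with a game whose iterates are explicit. Let $N=2$, $\D=\R$,
$A^1=A^2=[0,1]$, $\bar b=0$, $\Sigma=1$ and $g^i=0$. For $s\in(0,1)$ and $j\ne i$, put
\[
 \bar f^i(t,x,a)=\tfrac12\big(a^i-1+s(1-a^j)\big)^2+a^j .
\]
Then $\kappa^i=1-s(1-a^j)$, so~\eqref{eq:kappa} holds with $\theta=s^2$. All Markov
maps vanish, $\alpha^{i,*}=1$ and $\alpha^{i,m}=1-s^m$. Every state equals $x_0+W$, and
\[
 Y_t^i=T-t,\qquad Y_t^{i,m}=(T-t)(1-s^{m-1}),\qquad \Psi^m=2T^2\theta^{m-1}.
\]
Thus, on the whole space, the estimate of Theorem~\ref{thm:main} can fail for every
$K<\theta$.

\end{document}
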